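# Multi-Class Probabilistic Concept Learning on Uniform Inputs: The Required Precision Is Doubly Exponential in the Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic Concept Learning (PCL) is a Tsetlin Machine variant in which each automaton sees only its own literal and the label. It is known to learn a conjunction from uniform inputs, and its extension to several classes was left open. We show that, on uniform inputs with noise-free labels, the PCL feedback rule together with label counts and a new readout learns every $K$-class linear machine to error $\varepsilon$. For fixed $K$ and $\varepsilon$, the time is polynomial in the number $n$ of features.

The proof rests on a robust multi-class version of Chow's theorem. We determine the precision $\delta$, independent of $n$, at which per-literal statistics identify a linear machine to error $\varepsilon$ among all randomized classifiers. For fixed $K$,
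$$\log_2(1/\delta)=(1+o(1))\,\log_2(1/\varepsilon)\,\big(\tfrac12\log_2\log_2(1/\varepsilon)\big)^{K-1},$$
and for fixed small $\varepsilon$, $\delta=2^{-K^{(1+o(1))K}}$. The dependence on $K$ remains doubly exponential when both classifiers are linear machines. In particular, with $O(\log n/\log\log n)$ classes, two linear machines can disagree on a constant fraction of inputs while their statistics agree to within $2^{-n/2}$.

## 1 Introduction

The Tsetlin Machine (TM) [1] builds conjunctive clauses with teams of Tsetlin Automata (TAs). Its convergence has been studied for one-bit and two-bit operators [2, 3] and, more recently, for more bits [4]. Such analyses are difficult because the feedback to a literal depends on the rest of its clause. Belaid et al. [5] removed this dependence. Their model, PCL, gives each clause its own inclusion probability and learns a conjunction from uniform inputs. They named multi-class classification as the next step.

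An automaton in PCL responds to the frequency of a class and to the correlation of that class with one literal. For two classes these statistics are the *Chow parameters*, which determine a threshold function [6]. Goldberg [7] and O'Donnell and Servedio [8] proved robust versions of this fact. De, Diakonikolas, Feldman and Servedio [9] showed that precision $\varepsilon^{O(\log^2(1/\varepsilon))}$ suffices for error $\varepsilon$, and that $\varepsilon^{\Omega(\log\log(1/\varepsilon))}$ is needed. Diakonikolas and Kane [10] treated polynomial threshold functions, again with two classes.

For $K\ge3$ classes, the natural targets are *linear machines*, which choose the class with the largest affine score. Exact statistics determine them (see [11, 12]), but we know of no earlier robust version that is independent of $n$. The two-class results cannot be applied class by class. A class is an intersection of halfspaces, and the statistics of the individual halfspaces are not observed. A related obstacle has been reported for the multi-class perceptron on Gaussian inputs [13].

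We show that, for uniform inputs, each additional class applies the map $k\mapsto(\frac12+o(1))\,k\log_2k$ once more to the number of bits of precision needed (Theorems 1 and 3). This gives the two formulas in the abstract. The case $K=2$ is the base of the recursion, and our subject is what happens beyond it. The upper bound grows a spanning tree of classes that are confused with one another. The lower bound is a cascade in which each new class uses much rarer inputs to hide the trace left by the previous one. We deduce a convergence theorem for multi-class PCL (Theorem 2) and exponential lower bounds for two ways of learning from single literals (Corollary 2).

## 2 Tsetlin Automata and PCL

Throughout, $\log$ has base 2, $|\cdot|$ is the Euclidean norm, and samples have independent uniform inputs $x\in\{-1,1\}^n$. We write $\bar x=(1,x)$.

**Structure:** The literals are $l=\pm x_i$, and $l$ is satisfied when it equals 1. A clause has an inclusion probability $p\in(\frac12,1)$ and one TA per literal. A TA has states $1,\dots,2N$ and includes its literal in the states above $N$.

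**Learning:** On each sample, every TA moves one state up with the probability in Table 1, and one state down otherwise. A move out of $\{1,\dots,2N\}$ is suppressed.

| Sample | Literal satisfied | Literal violated |
|---|---|---|
| Positive | $p$ | $0$ |
| Negative | $1-p$ | $p$ |

*Table 1: Probability of moving towards Include in PCL [5].*

Let $\mu$ be the probability of a positive sample, and let $c=\mathbb E[l\mid\text{positive}]$, with $c=0$ if $\mu=0$. The cells in the first row occur with probabilities $\mu(1\pm c)/2$, and each column has probability $\frac12$. The proposed moves of a TA are therefore independent, with mean
$$\Delta=(3p-1)\mu c-(1-p)\mu=\mu(3p-1)\big(c-\tau(p)\big),\qquad \tau(p)=\frac{1-p}{3p-1}.\tag{1}$$
The map $\tau$ is a decreasing bijection from $(\frac12,1)$ to $(0,1)$. We call $\Delta$ the *drift*, and the set of literals with positive drift the *limiting clause*.

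**Example 1.** For a conjunction, $c\in\{1,0,-1\}$, so every limiting clause is the target. This is the setting of [5]. For the majority of three bits, each $x_i$ has $c=\frac12$ and is in the limiting clause exactly when $p>\frac35$.

Limiting clauses are nested, so their disjunction is a single conjunction. Going further requires a different readout. By (1), clauses with different $p$ compare the same number $c$ with different thresholds, so together they measure it.

## 3 Multi-Class PCL

### 3.1 Targets and their statistics

**Definition 1.** A *linear machine* with $K$ classes is a map $f(x)=\arg\max_j w_j\cdot\bar x$ whose maximizer is unique for every $x$. A *randomized classifier* $g$ gives $x$ the class $j$ with probability $g_j(x)$. Its *statistics* are the vectors $\chi_j(g)=\mathbb E[g_j(x)\bar x]$, which together form $\chi(g)\in\mathbb R^{K(n+1)}$. Put
$$d(f,g)=|\chi(f)-\chi(g)|,\qquad \operatorname{err}(f,g)=P\big(g(x)\ne f(x)\big).$$
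The *required precision* $\delta_K(\varepsilon)$ is the infimum of $d(f,g)$ over all $n$, all $K$-class linear machines $f$, and all randomized $K$-class classifiers $g$ with $\operatorname{err}(f,g)\ge\varepsilon$.

**Example 2.** Consider an ordered list of $K-1$ rules, each with its own class, followed by a default class. Suppose rule $j$ fires when a nowhere-zero affine function $\ell_j$ is positive. Conjunctive rules have this form. For large $\Lambda$, the scores $\Lambda^{K-j}\ell_j$, with score 0 for the default class, represent the list as a linear machine.

No other deterministic classifier $f$ is identified by its statistics among randomized classifiers. Indeed, if $f$ is not a linear machine, Gordan's theorem gives a nontrivial nonnegative dependence among the vectors $(e_{f(x)}-e_j)\otimes\bar x$, $j\neq f(x)$. Moving small probabilities from $f(x)$ to $j$ in these proportions leaves $\chi$ unchanged.

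### 3.2 Training

Each class has $u$ clauses, which treat that class as positive and all others as negative. Clause $i$ uses Table 1 with the probability $p_i$ defined by $\tau(p_i)=(i-\frac12)/u$. Initial states are arbitrary. We also record the empirical class frequencies $\hat\mu_j$.

### 3.3 Readout

The readout has a parameter $\delta$ and receives only the final clauses and the $\hat\mu_j$. Let $\hat c_{ji}$ be the fraction of the clauses of class $j$ that include $x_i$, minus the fraction that include $-x_i$. Put $\hat\chi_j=\hat\mu_j(1,\hat c_{j1},\dots,\hat c_{jn})$.

Start from $W=(w_1,\dots,w_K)=0$ and repeat the following.

1. Let $g^W_j(x)=e^{w_j\cdot\bar x}/\sum_i e^{w_i\cdot\bar x}$. Estimate $\chi(g^W)$ to within $\delta/8$, using self-generated uniform inputs.
2. Let $\Theta$ be $\hat\chi$ minus this estimate.
3. If $|\Theta|<3\delta/4$, output $h(x)=\arg\max_j w_j\cdot\bar x$, breaking ties by index. Otherwise replace $W$ by $W+\Theta$.

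This is a softmax version of the reconstruction procedure in [9].

## 4 Convergence Proof

We first bound $\delta_K(\varepsilon)$ from below and then analyze PCL. We begin with notation and two published results.

Write $\pi_V$ for orthogonal projection onto $V$. A subspace $V\subseteq\mathbb R^{n+1}$ is *rational* if integer vectors span it. Its *height* $H(V)\geq1$ is the covolume of $V\cap\mathbb Z^{n+1}$, with $H(\{0\})=1$. The dual lattice in $V$ is $\pi_V\mathbb Z^{n+1}$, which has covolume $1/H(V)$. For fixed $n$, only finitely many rational subspaces have height below a given bound.

- **Esseen's inequality [14].** There is an absolute constant $C$ such that every real random variable $X$ satisfies $\sup_\theta P(|X-\theta|\le1)\le C\int_{-1}^1|\mathbb Ee^{i\pi tX}|\,dt$.
- **Reverse Minkowski theorem [15].** If every sublattice of a rank-$r$ Euclidean lattice $\Gamma$ has covolume at least 1, then $\sum_{y\in\Gamma}\exp\big(-100\pi(\log r+2)^2|y|^2\big)\le\frac32$.

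For a uniform sign vector $x$ and a subspace $U$ of dimension $r$, we have
$$P(|\pi_Ux|>\rho)\le2^{r/2}e^{-\rho^2/4}.\tag{2}$$
To see this, take a standard Gaussian $\zeta$ in $U$. Then $\mathbb Ee^{|\pi_Ux|^2/4}=\mathbb Ee^{\zeta\cdot x/\sqrt2}\le\mathbb Ee^{|\zeta|^2/4}=2^{r/2}$, and Markov's inequality applies.

Multiplying $\bar x$ by a random sign makes it uniform on $\{-1,1\}^{n+1}$. Hence (2) and the next lemma also apply to $\bar x$.

### 4.1 One score difference

The next lemma is an inverse Littlewood–Offord theorem. Its first two steps use dissociated sets as in Tao and Vu [16], level sets as in Halász [17], and Blichfeldt's triangulation argument. The last step uses an observation of Odlyzko [18].

**Lemma 1.** *For every $\eta>0$, the following holds for all sufficiently large $k$, uniformly in $n$. Let $x$ be uniform on $\{-1,1\}^{n+1}$ and suppose $P(|w\cdot x|\le1)\ge2^{-k}$. Put $D(V)=\sqrt{1+\operatorname{dist}(w,V)^2}$. Then some rational subspace $V$ satisfies*
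$$\dim V\le(1+\eta)k,\qquad H(V)D(V)\le k^{\eta k}.$$

*Proof.* For any index set $I$, conditioning on the other coordinates and applying Esseen's inequality gives
$$2^{-k}\le C\int_{-1}^1\prod_{i\in I}|\cos(\pi tw_i)|\,dt.\tag{3}$$
Let $M=2\lceil\sqrt{\log k}\rceil$ and $\ell=\lceil3k/\log M\rceil$. Then $\ell=o(k)$, and $M\cdot M!\le k$ for large $k$.

**Step 1: Most weights have few generators.** Call an index set $B$ *free* if $|\sum_{i\in B}a_iw_i|>1$ for every nonzero integer vector $a$ with all $|a_i|\le M$.

Suppose there are $M$ disjoint free sets of size $\ell$. By (3) and Hölder's inequality, one of them, $B$, satisfies $2^{-k}\le C\int_{-1}^1F$, where
$$F(t)=\prod_{i\in B}\cos^M(\pi tw_i)=\mathbb Ee^{2\pi itY}\ge0.$$
Here $Y=\sum_{i\in B}a_iw_i$, with independent $a_i\sim\operatorname{Bin}(M,\frac12)-M/2$. By freeness, distinct vectors $a$ give values of $Y$ more than 1 apart. Each has probability at most $M^{-\ell/2}\le2^{-3k/2}$. Therefore
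$$\int_{-1}^1F\le e^\pi\int_{\mathbb R}F(t)e^{-\pi t^2}dt=e^\pi\,\mathbb Ee^{-\pi Y^2}=O(2^{-3k/2}),$$
a contradiction.

Let $J$ be the union of a maximal family of disjoint free sets of size $\ell$, so $|J|\le(M-1)\ell$. Let $I$ be its complement, and let $B$ be a maximal free subset of $I$. Then $|B|<\ell$. For $i\in I\setminus B$, the set $B\cup\{i\}$ is not free, and any relation witnessing this has $a_i\ne0$. Solving for $w_i$ and putting $\omega=w_B/M!$, we obtain
$$w_I=A\omega+e,$$
where $A$ is an integer matrix with entries at most $k$ in absolute value and $\|e\|_\infty\le1$.

**Step 2: A subspace of small height.** We find a rational $V_1\subseteq\mathbb R^I$ of dimension at most $\ell$ with $H(V_1)D_1\le k^{o(k)}$, where $D_1^2=1+\operatorname{dist}(w_I,V_1)^2$. If $|w_I|\le1$, take $V_1=\{0\}$. Assume $|w_I|>1$.

Since $|\cos\pi z|\le e^{-2\operatorname{dist}(z,\mathbb Z)^2}$, inequality (3) shows that the set of $t\in[-1,1]$ with $\operatorname{dist}(tw_I,\mathbb Z^I)\le\sqrt k$ has measure at least $4^{-k}$. Partition this set by locating $t$ in an interval of length $\frac18$ and each $t\omega_j \bmod 1$ in an arc of length at most $1/(8k^2)$. Take the largest part and subtract one of its elements. This gives a set $\mathcal T\ni0$ of measure at least
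$$\kappa=4^{-k}(9k^2)^{-\ell}/16=k^{-o(k)}.$$

For $t\in\mathcal T$, we have $|t|\le\frac18$ and $\operatorname{dist}(tw_I,\mathbb Z^I)\le2\sqrt k$. Also $\|t\omega-m(t)\|_\infty\le1/(8k^2)$ for an integer vector $m(t)$. The integer vector $z(t)=Am(t)$ satisfies $\|tw_I-z(t)\|_\infty\le\frac14$. It is therefore the nearest integer vector to $tw_I$, and
$$|tw_I-z(t)|\le2\sqrt k.\tag{4}$$

Let $Z=\{z(t):t\in\mathcal T\}$, which contains 0. Let $V_1$ be its span, of dimension $r_1\le\ell$. By (4), each element of $Z$ comes from values of $t$ in an interval of length $4\sqrt k/|w_I|$. Hence
$$\#Z\ge\kappa|w_I|/(4\sqrt k).$$
Note that $D_1\le2|w_I|$. If $r_1=0$, then $\#Z=1$ and $D_1\le8\sqrt k/\kappa$, as required.

Suppose $r_1\ge1$. By (4), $|t|D_1\le3\sqrt k$ on $\mathcal T$. Projecting (4) onto $V_1$ then places $Z$ in a box with $r_1-1$ sides of length $4\sqrt k$ and one side of length
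$$6\sqrt k\,|w_I|/D_1+4\sqrt k\le14\sqrt k\,|w_I|/D_1.$$
Triangulate the convex hull of $Z$ using all points of $Z$ as vertices. There are at least $\#Z/(r_1+1)$ simplices, each of volume at least $H(V_1)/r_1!$. Comparing volumes gives
$$H(V_1)D_1\le14\sqrt k\,(r_1+1)!\,(4\sqrt k)^{r_1}/\kappa=k^{o(k)}.$$

**Step 3: Reducing the dimension.** Put $s=\log^2k$, and choose a rational $V$ minimizing
$$\operatorname{cost}(V)=s^{\dim V}H(V)D(V).$$
The subspace $V_1\oplus\mathbb R^J$ has cost at most $s^{M\ell}H(V_1)D_1=k^{o(k)}$. Thus $H(V)D(V)\le k^{o(k)}$, and $r=\dim V\le k\log k$. It remains to improve the bound on $r$, and we may assume $r\ge1$.

Let $b=\pi_Vw$. Give $\Gamma=\pi_V\mathbb Z^{n+1}$ the Euclidean norm
$$|y|_*^2=|y|^2+(b\cdot y)^2/D(V)^2.$$
Let $U$ be a $j$-dimensional subspace spanned by vectors of $\Gamma$. Put $\Gamma'=\Gamma\cap U$ and $V'=V\cap U^\perp$, which is rational. The lattice $\pi_{V'}\Gamma$ has covolume $\det\Gamma/\det\Gamma'$, so $H(V')=H(V)\det\Gamma'$. Moreover, $D(V')^2=D(V)^2+|\pi_Ub|^2$. The covolume of $\Gamma'$ in the new norm is therefore
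$$\det\Gamma'\cdot\frac{D(V')}{D(V)}=s^j\,\frac{\operatorname{cost}(V')}{\operatorname{cost}(V)}\ge s^j.$$
So the reverse Minkowski theorem applies to $\Gamma/s$ with this norm. Put $\rho^2=4(r+k+2)$. Since $\log r=O(\log k)=o(s)$, at most $2^{o(r+k)}$ points of $\Gamma$ satisfy $|y|_*^2\le\rho^2+1$.

By (2), with probability at least $2^{-k-1}$ we have both $|w\cdot x|\le1$ and $|\pi_{V+\mathbb Rw}x|\le\rho$. For such $x$, put $y=\pi_Vx$ and write $|\pi_{V+\mathbb Rw}x|^2=|y|^2+\xi^2$. Then
$$|b\cdot y|\le1+\operatorname{dist}(w,V)|\xi|\le D(V)\sqrt{1+\xi^2},$$
so $|y|_*^2\le\rho^2+1$.

Each value of $\pi_Vx$ has probability at most $2^{-r}$. Indeed, $\pi_V$ has $r$ independent columns, and fixing the other coordinates leaves at most one solution. Hence $2^{-k-1}\le2^{-r+o(r+k)}$, which gives $r\le(1+o(1))k$. ∎

### 4.2 A tree of confused classes

Fix a linear machine $f$ and a randomized classifier $g$. For a pair $e=\{i,j\}$ of distinct classes, let $m_e=P(\{f(x),g(x)\}=e)$. For a set $B$ of classes, let $\operatorname{cut}(B)$ be the probability that exactly one of $f(x),g(x)$ is in $B$.

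The next lemma says that confusion inside $B$ either shows in the statistics or is accompanied by confusion with a class outside $B$.

**Lemma 2.** *For every $\eta\in(0,\frac14)$ there is $k_0$ with the following property. Let a tree with $t\ge1$ edges span $B$. Suppose each edge satisfies $m_e\ge2^{1-k_e}$, where $k_e\ge k_0$. If $\sigma=\sum_ek_e$ and $t\le\log\sigma$, then*
$$\max\{d(f,g),\operatorname{cut}(B)\}\ge\sigma^{-(1/2+3\eta)\sigma}.$$

*Proof.* We replace the scores in $B$ by scores of bounded norm, and test the statistics against them.

**Step 1: Choosing one scale.** Perturb the scores, without changing $f$, so that no two are ever equal. Orient each tree edge $e=\{i,j\}$ and put $w_e=w_i-w_j$. Let $\theta_e>0$ be the least number with $P(|w_e\cdot\bar x|\le\theta_e)\ge2^{-k_e}$. Rescale all scores so that $\max_e\theta_e=1$, attained at $e^*$. Then $P(|w_{e^*}\cdot\bar x|<1)<2^{-k_{e^*}}$, so
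$$P\big(\{f(x),g(x)\}=e^*,\ |w_{e^*}\cdot\bar x|\ge1\big)\ge2^{-\sigma}.\tag{5}$$

Lemma 1 applies to every $w_e$ with parameter $k_e$. Let $V_e$ be the resulting subspace, and write $w_e=b_e+a_e$ with $b_e\in V_e$ and $a_e\perp V_e$. Form the external orthogonal sums
$$\mathcal V=\bigoplus_eV_e,\qquad\Gamma=\bigoplus_e\pi_{V_e}\mathbb Z^{n+1},$$
and put $b=(b_e)_e$. Then $r=\dim\mathcal V\le(1+\eta)\sigma$, and $\Gamma$ has covolume $1/H$, where $H=\prod_eH(V_e)$. With $D=\max_e\sqrt{1+|a_e|^2}$, we have $HD\le\sigma^{\eta\sigma}$.

Call $x$ *typical* if $|\pi_{V_e+\mathbb Rw_e}\bar x|\le\sqrt\sigma\log\sigma$ for every $e$. By (2), the probability $q$ of an atypical input satisfies
$$q\le t\,2^\sigma e^{-\sigma\log^2\sigma/4}.\tag{6}$$
For $i,j\in B$, summing along the tree path gives
$$(w_i-w_j)\cdot\bar x=\langle b,y_{ij}(x)\rangle+a_{ij}\cdot\bar x.\tag{7}$$
Here $y_{ij}(x)\in\Gamma$ has component $\pm\pi_{V_e}\bar x$ on path edges and 0 elsewhere, and $a_{ij}$ is the corresponding signed sum of the $a_e$. Put $\rho=\sqrt\sigma\log^2\sigma$. For typical $x$, we have $|y_{ij}(x)|\le\rho$ and $|a_{ij}\cdot\bar x|\le\rho D$.

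**Step 2: Shrinking all scores together.** Put $L=1+\rho D$. Consider the polyhedron of those $b'\in\mathcal V$ that satisfy, for every $y\in\Gamma$ with $|y|\le\rho$,
$$\langle b',y\rangle=\langle b,y\rangle\ \text{ if }|\langle b,y\rangle|\le L,\qquad\langle b',y\rangle\ge L\ \text{ if }\langle b,y\rangle>L.$$
It contains $b$. Let $b'$ be its point of least norm. We bound $|b'|$ by the determinant argument familiar from threshold weights [19].

The point $b'$ also has least norm among the solutions of its tight constraints, viewed as equations. Choose a maximal independent set of their normals. Extend it to a basis of $\mathcal V$ using projections of coordinate vectors, which lie in $\Gamma$ and have norm at most 1. Prescribe the value 0 on the added vectors. The resulting system has determinant at least $1/H$ in absolute value, rows of norm at most $\rho$, and right-hand sides bounded by $L$. By Hadamard's inequality, each dual basis vector has norm at most $\rho^{r-1}H$. The solution satisfies all the tight equations, so
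$$|b'|\le rL\rho^{r-1}H.$$

Define new scores $v_j$, $j\in B$, by giving one root the score 0 and each tree edge the difference $b'_e+a_e$. Put $v_j=0$ outside $B$. For large $\sigma$,
$$|v_j|\le Q:=t(|b'|+D)\le\sigma^{(1/2+2\eta)\sigma}.$$
Equation (7) holds for the $v_j$ with $b'$ in place of $b$. For typical $x$, it follows that $|v_j\cdot\bar x|\le Q\rho$. If in addition $i=f(x)\in B$ and $j\in B$, then
$$(v_i-v_j)\cdot\bar x\ge\min\{1,(w_i-w_j)\cdot\bar x\}\ge0.\tag{8}$$
Indeed, if $|\langle b,y_{ij}\rangle|\le L$, the score difference is unchanged. If $\langle b,y_{ij}\rangle>L$, the new difference is at least $L-\rho D=1$. The remaining case would make (7) negative, which is impossible for $i=f(x)$.

**Step 3: Testing the statistics.** By the Cauchy–Schwarz inequality and $t+1\le\rho$,
$$\mathbb E\big[(v_{f(x)}-v_{g(x)})\cdot\bar x\big]=\sum_jv_j\cdot\big(\chi_j(f)-\chi_j(g)\big)\le Q\rho\,d(f,g).$$
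We bound the contributions to the left side from below.

- Typical inputs with both labels in $B$ contribute at least $2^{-\sigma}-q$, by (5) and (8).
- Typical inputs with exactly one label in $B$ contribute at least $-Q\rho\operatorname{cut}(B)$. Those with neither label in $B$ contribute 0.
- Atypical inputs contribute at least $-\sum_j\sqrt q\,\big(\mathbb E(v_j\cdot\bar x)^2\big)^{1/2}\ge-Q\rho\sqrt q$.

Therefore
$$2^{-\sigma}-q\le Q\rho\big(d(f,g)+\operatorname{cut}(B)+\sqrt q\big).$$
By (6), both $q$ and $Q\rho\sqrt q$ are $o(2^{-\sigma})$. The bound on $Q$ gives the lemma. ∎

Let $\varphi_a(k)=ak\log k$, and let $\varphi_a^{(r)}$ denote its $r$-fold iterate.

**Theorem 1.** *For every $\eta>0$ there is $k_0$ such that, for all $k\ge k_0$ and all $K\ge2$,*
$$\log\frac1{\delta_K(2^{-k})}\le\varphi_{1/2+\eta}^{(K-1)}(k+2\log K).$$

*Proof.* It suffices to prove this with $4\eta$ in place of $\eta$, for $\eta<\frac14$. Put $\sigma_1=k+2\log K$ and $\sigma_{t+1}=\varphi_{1/2+4\eta}(\sigma_t)$. For large $k$, we have $\sigma_{t+1}\ge2\sigma_t$, and hence $t\le\log\sigma_t$.

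Suppose $\operatorname{err}(f,g)\ge2^{-k}$ and $d(f,g)<2^{-\sigma_K}$. We build trees that satisfy the hypotheses of Lemma 2, with $t$ edges and $\sum_ek_e=\sigma_t$. Some pair has $m_e\ge2^{1-\sigma_1}$, which gives the tree for $t=1$.

Given the tree for $t\le K-1$, the lower bound in Lemma 2 exceeds $d(f,g)$. It is therefore a lower bound on $\operatorname{cut}(B)$. Some pair $e$ leaving $B$ then satisfies
$$m_e\ge K^{-2}\sigma_t^{-(1/2+3\eta)\sigma_t}\ge2^{1-(\sigma_{t+1}-\sigma_t)},$$
because $2\log K\le\sigma_t$ and $\sigma_t$ is large. Add this edge with $k_e=\sigma_{t+1}-\sigma_t$.

We end with a tree having $K$ edges on at most $K$ classes, a contradiction. ∎

### 4.3 Convergence of PCL

**Lemma 3.** *Let a TA have drift $\Delta\ne0$ and any initial state. After $T\ge16N/|\Delta|$ samples, its action disagrees with the sign of $\Delta$ with probability at most $2e^{-2|\Delta|N}$.*

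*Proof.* By symmetry, take $\Delta>0$, and suppose the final state is at most $N$. If state $2N$ was never visited, the proposed moves sum to less than $N\le T\Delta/2$. By Hoeffding's inequality, this has probability at most $e^{-T\Delta^2/8}\le e^{-2\Delta N}$.

Otherwise, the moves after the last visit to $2N$ sum to at most $-N$. The walk formed by reading the proposed moves backwards then reaches $-N$. By the gambler's ruin formula, this has probability at most $\big(\frac{1-\Delta}{1+\Delta}\big)^N\le e^{-2\Delta N}$. ∎

**Theorem 2.** *Let samples have independent uniform inputs, labelled by a $K$-class linear machine $f$. Let $\varepsilon,\beta\in(0,1)$ and $0<\delta\le\min\{1,\delta_K(\varepsilon/2)\}$. Train multi-class PCL on $T$ samples, where*
$$u=\Big\lceil\frac{24\sqrt{K(n+1)}}\delta\Big\rceil,\qquad N=\Big\lceil2u^2\ln\frac{16nKu}\beta\Big\rceil,\qquad T\ge64u^2N.$$
*With probability at least $1-\beta$, the readout stops in time polynomial in $n,K,1/\delta,\log(1/\beta)$ and returns $h$ with $P(h(x)\ne f(x))\le\varepsilon$.*

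By Theorem 1, $\delta$ can be chosen independently of $n$.

*Proof.* **Step 1: The clauses measure the statistics.** Call a TA of clause $i$ *decided* if its class has $\mu\ge1/u$ and its literal has $|c-\tau(p_i)|\ge1/(2u)$. By (1), its drift is at least $1/(4u^2)$ in absolute value. By Lemma 3 and a union bound over $2nKu$ automata, all decided TAs follow their drift, except with probability $\beta/4$. By Hoeffding's inequality, all $|\hat\mu_j-\mu_j|\le1/u$, except with probability $\beta/4$.

Assume both events. For a class with $\mu_j\ge1/u$, each literal has at most one undecided TA, and the fraction of clauses including it is within $1/u$ of $\max\{c,0\}$. Writing $c_{ji}$ for the mean of $x_i$ in class $j$, we get $\mu_j|\hat c_{ji}-c_{ji}|\le2/u$. For a class with $\mu_j<1/u$, this inequality is automatic. Every entry of $\hat\chi-\chi(f)$ is thus at most $3/u$ in absolute value, and $|\hat\chi-\chi(f)|\le\delta/8$.

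**Step 2: The readout stops.** Consider
$$\Phi(W)=\mathbb E\Big[\ln\sum_je^{w_j\cdot\bar x}-w_{f(x)}\cdot\bar x\Big]\ge0.$$
We have $\Phi(0)=\ln K$ and $\nabla\Phi(W)=\chi(g^W)-\chi(f)$. The second derivative in a direction $\Theta$ is at most $\sum_j\mathbb E(\Theta_j\cdot\bar x)^2=|\Theta|^2$.

While the estimates are accurate, $|\Theta+\nabla\Phi(W)|\le\delta/4$. Each update then decreases $\Phi$ by at least
$$|\Theta|^2/2-|\Theta|\delta/4\ge3\delta^2/32.$$
There are therefore at most $11\delta^{-2}\ln K$ updates. By Hoeffding's inequality, polynomially many fresh inputs per iteration make all these estimates accurate, except with probability $\beta/2$.

**Step 3: The output is accurate.** At termination, $d(f,g^W)<\delta$, so $\operatorname{err}(f,g^W)<\varepsilon/2$. Wherever $h(x)\ne f(x)$, we have $g^W_{f(x)}(x)\le\frac12$. Hence $P(h\ne f)\le2\operatorname{err}(f,g^W)<\varepsilon$. ∎

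## 5 Optimality of the Precision

We now show that every iteration in Theorem 1 is needed. We use a theorem of Alon and Vũ [20]: for every $m$, there is an invertible $m\times m$ matrix with entries in $\{0,1\}$ whose inverse has an entry of absolute value $m^{(1/2-o(1))m}$. Large threshold weights play a similar role in the two-class lower bound of [9].

**Lemma 4.** *For every $m$ there are $w\in\mathbb Q^m$, an index $b$, and a set $S_0\subseteq\{\xi\in\{0,1\}^m:w\cdot\xi\in\{0,1\}\}$ with the following properties. The number $\gamma=1/w_b$ satisfies $|\gamma|\le m^{-(1/2-o(1))m}$. For every $S$ with $S_0\subseteq S\subseteq\{0,1\}^m$, there is a rational affine function $\lambda$, with $|\lambda|\le2m$ on $S$, such that*
$$\sum_{\xi\in S}\lambda(\xi)=0,\qquad\sum_{\xi\in S}\lambda(\xi)\xi=\gamma e_b,\qquad\sum_{\xi\in S}\lambda(\xi)\,w\cdot\xi=1.$$

*Proof.* Let $A$ be the Alon–Vũ matrix, with rows $a^1,\dots,a^m$. Take an entry of $A^{-1}$ of largest absolute value. Let $b$ be its row index and $w$ its column. Then $w\cdot a^i\in\{0,1\}$. Put $S_0=\{0,a^1,\dots,a^m\}$.

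Define $\lambda_0(a^i)=\gamma(A^{-1})_{bi}\in[-1,1]$ and $\lambda_0(0)=-\sum_i\lambda_0(a^i)$, and let $\lambda_0$ vanish elsewhere. This function satisfies the first two identities and has norm at most $2m$ in $\ell^2(S)$. Its orthogonal projection $\lambda$ onto the affine functions on $S$ retains these properties. The third identity follows from the second. ∎

**Theorem 3.** *For every $\eta\in(0,\frac14)$ there is $k_0$ such that the following holds for all $k\ge k_0$ and all integers $R\ge1$. Put $k_1=k$ and $k_{t+1}=\varphi_{1/2-\eta}(k_t)$. There are classifiers $f,g$ with*
$$\operatorname{err}(f,g)\ge2^{-k},\qquad d(f,g)\le2^{-k_{R+1}}$$
*in each of these two cases:*

1. *There are $R+1$ classes, $f$ is a linear machine, and $g$ is randomized.*
2. *There are $4R$ classes, both $f$ and $g$ are linear machines, and $k_{R+1}\le n\le2k_{R+1}$.*

*Proof.* Both cases use one construction. We describe it in $0/1$ coordinates. A difference of statistics whose constant coordinate is zero is simply doubled on passing to $\pm1$ coordinates.

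**Variables.** For $1\le t\le R$, let $m_t=\lfloor(1-\eta)k_t\rfloor$, and take $w^t,b_t,\gamma_t$ from Lemma 4 with $m=m_t$. Put $M_t=m_1+\dots+m_t$. The ratios $k_{t+1}/k_t$ are at least $\frac14\log k$. For large $k$, uniformly in $t$, we therefore have
$$|\gamma_t|\le2^{-k_{t+1}},\qquad M_t+2t+6+\log m_t\le k_t.\tag{9}$$

The input consists of blocks $\xi^t\in\{0,1\}^{m_t}$ and selector bits $s_1,\dots,s_{2R+1}$. Let $z_t$ be coordinate $b_t$ of block $t$. Define
$$h_1=w^1\cdot\xi^1,\qquad h_t=w^t\cdot\xi^t-z_{t-1}\quad(t\ge2).$$
For $1\le c\le2R-1$, *context $c$* is the event that $s_c=1$ and the other bits among $s_1,\dots,s_{c+2}$ are 0. The contexts are disjoint. Table 2 assigns to each a set of inputs and two of the classes $0,\dots,R$.

| Set | Context | Further condition | First class | Second class |
|---|---|---|---|---|
| $G_1$ | $1$ | $0\le h_1\le1$ | $1$ | $0$ |
| $G_t$, $2\le t\le R$ | $2t-1$ | $h_t=0$ | $t$ | $0$ |
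| $E_t$, $1\le t<R$ | $2t$ | all bits of blocks $1,\dots,t+1$ other than $z_t$ are 0 | $t$ | $t+1$ |

*Table 2: The sets on which the two classifiers may differ.*

**Transfers.** We define a function $\nu$ on these sets, equal to 0 elsewhere. To *transfer* $\nu$ means to add $\nu(x)$ to the probability of the first class and subtract it from that of the second.

Choose an irrational $\rho_1\in[2^{1-k},2^{2-k}]$, and put $\rho_{t+1}=-\gamma_t\rho_t$. Let $\lambda_t$ be given by Lemma 4 for the set of values that $\xi^t$ takes on $G_t$. For each of these values, the part of $G_t$ on which it is taken has the same probability $q_t\ge2^{-(2t+2+m_t)}$. The two parts of $E_t$ determined by $z_t$ each have probability $q'_t=2^{-(2t+2+M_{t+1})}$. Set
$$\nu=\frac{\rho_t\lambda_t(\xi^t)}{q_t}\ \text{ on }G_t,\qquad\nu=\frac{\rho_{t+1}(2z_t-1)}{q'_t}\ \text{ on }E_t.$$
Since $|\rho_t|\le2^{2-k_t}$, inequality (9) gives $|\nu|\le\frac12$. On $G_1$ we have $0\le h_1\le1$, so the third identity of Lemma 4 gives
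$$\mathbb E|\nu|\ge\rho_1\ge2^{1-k}.\tag{10}$$

Let $\mathbf e_t$ be the coordinate vector of $z_t$, with $\mathbf e_0=0$. Lemma 4 and the definition of $E_t$ give
$$\mathbb E[\mathbf 1_{G_t}\nu\bar x]=\rho_t\mathbf e_{t-1}-\rho_{t+1}\mathbf e_t,\qquad\mathbb E[\mathbf 1_{E_t}\nu\bar x]=\rho_{t+1}\mathbf e_t.$$
Every other coordinate contributes 0: on the set in question it is constant or independent of $\nu$, and $\nu$ has mean 0 there.

Class $t$ gains the vectors of $G_t$ and $E_t$ and loses that of $E_{t-1}$, where these sets exist. For $1\le t<R$, these cancel exactly. Class $R$ changes by $-\rho_{R+1}\mathbf e_R$, and class 0 by the opposite vector. In $\pm1$ coordinates, the transfer thus changes the statistics by a vector of norm
$$2\sqrt2\,|\rho_{R+1}|\le\tfrac12\,2^{-k_{R+1}}.\tag{11}$$

**Scores.** We construct affine functions $\psi_0=0,\psi_1,\dots,\psi_R$ with
$$\psi_t-\psi_0=\nu\ \text{ on }G_t,\qquad\psi_t-\psi_{t+1}=2\nu\ \text{ on }E_t.\tag{12}$$
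Put $\theta_t=\rho_t\lambda_t(\xi^t)/q_t+\kappa_th_t$, with $\kappa_1=0$. For any choice of the other $\kappa_t$, we have $\theta_t=\nu$ on $G_t$. On $E_t$, the difference $\theta_t-\theta_{t+1}$ depends only on $z_t$, and its slope is the coefficient of $z_t$ in $\theta_t$ plus $\kappa_{t+1}$. Choose $\kappa_2,\kappa_3,\dots$ successively so that $\theta_t-\theta_{t+1}=2\nu+c_t$ on $E_t$, for constants $c_t$. Then $\psi_t=\theta_t-c_ts_{2t}$, with $c_R=0$, satisfies (12).

To select the competing classes, put $o_0=0$ and, for $1\le t\le R$,
$$o_t=-1+2s_{2t-2}+s_{2t-1}+2s_{2t}-6\sum_{i<2t-2}s_i,$$
omitting the terms in $s_0$ and $s_{2R}$. These offsets have three properties.

- In context $2t-1$, $o_t=o_0=0$ and all other offsets are at most $-1$.
- In context $2t$, $o_t=o_{t+1}=1$ and all other offsets are at most 0.
- If $s_1=\dots=s_{2R-1}=0$, then $o_t=-1$ for every $t\ge1$.

**Case 1: A randomized competitor.** Let $f$ have scores $\Lambda o_t-\psi_t$, where $\Lambda$ is large, with ties removed by a small perturbation. On each set in Table 2, only its two classes can win. By (12), the second wins when $\nu>0$ and the first wins when $\nu<0$. Transferring $\nu$ therefore produces a valid randomized classifier $g$, with $\operatorname{err}(f,g)=\mathbb E|\nu|$. Now (10) and (11) prove the claim.

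**Case 2: Two linear machines.** Add $Q=\lceil k_{R+1}\rceil+2$ features $y_i\in\{-1,1\}$, and put $Z=\sum_{i=1}^Q2^{-i}y_i$. This is uniform on the odd multiples of $2^{-Q}$ in $(-1,1)$. The machines $f_+$ and $f_-$ give class 0 the score 0, and class $t\in\{1,\dots,R\}$ the score
$$\Lambda o_t\pm\psi_t+(-1)^tZ.$$

We add further classes to cover the inputs on which the machines should agree. Let $P_c$ be the conjunction $s_1=\dots=s_{c-1}=0$, $s_c=1$. For $c=2t-1$, take the two conditions
$$P_c\wedge\big(s_{c+1}\vee s_{c+2}\vee[h_t<0]\big),\qquad P_c\wedge[h_t>\mathbf 1_{t=1}].$$
For $c=2t$ with $t<R$, take the conjunction of $P_c$ with the disjunction of $s_{c+1}$, $s_{c+2}$ and all bits of blocks $1,\dots,t+1$ other than $z_t$.

Each of these $3R-1$ conditions is a threshold function, since threshold functions are closed under conjunction or disjunction with a literal. Give each its own class, with an affine score that is very large when the condition holds and very negative otherwise. Use the same scores in both machines, perturbed so that they never tie. There are now $4R$ classes, and the added classes occupy the same inputs in $f_+$ and $f_-$.

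The remaining inputs are the sets in Table 2 and the set $s_1=\dots=s_{2R-1}=0$, where class 0 wins. On $G_t$ or $E_t$, equation (12) shows that the first class wins exactly when $\pm\nu+(-1)^tZ>0$. There are no ties, because $\nu$ is zero or irrational while $Z$ is a nonzero rational.

The machines thus differ exactly when $|Z|<|\nu|$. This event is invariant under $y\mapsto-y$, so the statistics of the features $y_i$ agree. The other statistics differ by the transfer of
$$\tilde\nu=\operatorname{sign}(\nu)\,P_y(|Z|<|\nu|),\qquad\text{where }|\tilde\nu-\nu|\le2^{-Q}.$$
At each input the transfer involves two classes. Bessel's inequality, (10) and (11) therefore give
$$d(f_+,f_-)\le\tfrac12\,2^{-k_{R+1}}+\sqrt2\,2^{-Q}\le2^{-k_{R+1}},\qquad\operatorname{err}(f_+,f_-)\ge2^{1-k}-2^{-Q}\ge2^{-k}.$$
Finally, $n=2R+1+M_R+Q$ lies between $k_{R+1}$ and $2k_{R+1}$, by (9). ∎

**Corollary 1.** *For fixed $K\ge2$, as $\varepsilon\to0$,*
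$$\log\frac1{\delta_K(\varepsilon)}=(1+o(1))\log\frac1\varepsilon\,\Big(\frac12\log\log\frac1\varepsilon\Big)^{K-1}.$$
*For every sufficiently small fixed $\varepsilon$, as $K\to\infty$,*
$$\log\log\frac1{\delta_K(\varepsilon)}=(1+o(1))K\log K.$$

*Proof.* Combine Theorem 1 with Case 1 of Theorem 3. For fixed $K$ and $a$, we have $\varphi_a^{(K-1)}(k)=(1+o(1))k(a\log k)^{K-1}$. Letting $\eta\to0$ gives the first formula.

For the second, fix $\eta=\frac18$ and $a=\frac12\pm\eta$. The logarithms $\ell_t$ of the iterates satisfy $\ell_{t+1}=\ell_t+\log(a\ell_t)$, with $\ell_1=O(\log\log K)$. For small $\varepsilon$ all increments are at least 1, so $\ell_t\ge t$ and
$$\sum_{t<K}\log(at)\le\ell_K\le\ell_1+K\log\ell_K.$$
Together these give $\ell_K=(1+o(1))K\log K$. ∎

**Corollary 2.** *There is a constant $\varepsilon_0>0$ such that, for infinitely many $n$, there are linear machines $f_+,f_-$ with $K=O(\log n/\log\log n)$ classes, $\operatorname{err}(f_+,f_-)\ge\varepsilon_0$ and $d(f_+,f_-)\le2^{-n/2}$. On uniform inputs they have the following properties.*

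1. *Suppose PCL has at most $2^{n/4}$ clauses per class, with inclusion probabilities drawn uniformly from $(\frac12,1)$. With probability $1-o(1)$, all its limiting clauses are the same for $f_+$ and $f_-$.*
2. *Suppose a learner sees the label and one feature of its choice in each sample, as in the restricted-focus model [21]. It needs $\Omega(2^{n/2}/\sqrt K)$ samples to reach error below $\varepsilon_0/2$ with probability $\frac23$ on both targets.*

*Proof.* Use Case 2 of Theorem 3 with fixed $\eta$ and $k$, and let $R\to\infty$. As in Corollary 1, $\log n=(1+o(1))R\log R$. Also $k_R=o(n)$. Write $d=d(f_+,f_-)$.

For the first property, the added classes have identical drifts under both machines. Each of the classes $0,\dots,R$ wins on at least a quarter of some $G_t$, so (9) gives it probability $\mu\ge2^{-k_R}$. By (1), the two drifts of a TA differ by at most $3d$. Its limiting actions can therefore differ only if its drift under $f_+$ satisfies $|\Delta(p)|\le3d$.

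The function $\Delta(p)$ is affine and equals $-2\mu/3$ at $p=\frac13$. For large $n$ we have $3d\le\mu/3$. So if $|\Delta(p)|\le3d$ anywhere in $(\frac12,1)$, the slope is at least $\mu/2$, and this event has probability at most $24d/\mu$. A union bound over at most $2nK2^{n/4}$ automata gives $o(1)$.

For the second property, $P(f(x)=j,\ x_i=\pm1)=(\chi_{j0}\pm\chi_{ji})/2$. The two laws of any single observation are thus within $\sqrt K\,d$ in total variation. Coupling the observations successively, the two transcripts of $T$ samples are within $T\sqrt K\,d$. A successful learner distinguishes them with advantage at least $\frac13$. ∎

## 6 Conclusion

On uniform, noise-free data, independent literal updates retain enough information to learn every linear machine, including ordered rule lists with one class per rule. Distinct inclusion probabilities make this possible by letting the clauses measure the class means. The precision needed does not depend on the number of features, but it is doubly exponential in the number of classes.

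Two questions remain. When both classifiers must be linear machines, our construction spends four classes per iteration, and we do not know whether one suffices. Also, the lower bounds concern per-literal statistics, limiting clauses and single-feature observations. They do not cover a readout that exploits correlations between automata trained on the same samples.

## References

[1] O.-C. Granmo. The Tsetlin Machine: a game theoretic bandit driven approach to optimal pattern recognition with propositional logic. arXiv:1804.01508, 2018.

[2] X. Zhang, L. Jiao, O.-C. Granmo, M. Goodwin. On the convergence of Tsetlin Machines for the IDENTITY- and NOT operators. *IEEE TPAMI* 44, 2022.

[3] L. Jiao, X. Zhang, O.-C. Granmo, K. D. Abeyrathna. On the convergence of Tsetlin Machines for the XOR operator. *IEEE TPAMI* 45, 2023.

[4] X. Zhang, L. Jiao, O.-C. Granmo. Convergence analysis of Tsetlin Machines under noise-free and noisy training conditions: from 2 bits to $k$ bits. *ICLR*, 2026.

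[5] M.-B. Belaid, J. Sharma, L. Jiao, O.-C. Granmo, P.-A. Andersen, A. Yazidi. Generalized convergence analysis of Tsetlin Machines: a probabilistic approach to concept learning. arXiv:2310.02005, 2023. Revised version in *AAAI*, 2025.

[6] C. K. Chow. On the characterization of threshold functions. *Symposium on Switching Circuit Theory and Logical Design*, 1961.

[7] P. W. Goldberg. A bound on the precision required to estimate a Boolean perceptron from its average satisfying assignment. *SIAM J. Discrete Math.* 20, 2006.

[8] R. O'Donnell, R. A. Servedio. The Chow parameters problem. *SIAM J. Comput.* 40, 2011.

[9] A. De, I. Diakonikolas, V. Feldman, R. A. Servedio. Nearly optimal solutions for the Chow parameters problem and low-weight approximation of halfspaces. *J. ACM* 61, 2014.

[10] I. Diakonikolas, D. M. Kane. Degree-$d$ Chow parameters robustly determine degree-$d$ PTFs (and algorithmic applications). *STOC*, 2019.

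[11] E. R. Barnes, A. J. Hoffman, U. G. Rothblum. Optimal partitions having disjoint convex and conic hulls. *Math. Programming* 54, 1992.

[12] F. Aurenhammer, F. Hoffmann, B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica* 20, 1998.

[13] I. Diakonikolas, G. Iakovidis, M. Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. Preprint, 2026. Cited from memory and not used in any proof.

[14] C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 5, 1966.

[15] O. Regev, N. Stephens-Davidowitz. A reverse Minkowski theorem. *Ann. of Math.* 199, 2024.

[16] T. Tao, V. Vu. Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Ann. of Math.* 169, 2009.

[17] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* 8, 1977.

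[18] A. M. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. *J. Combin. Theory Ser. A* 47, 1988.

[19] S. Muroga, I. Toda, S. Takasu. Theory of majority decision elements. *J. Franklin Inst.* 271, 1961.

[20] N. Alon, V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A* 79, 1997.

[21] S. Ben-David, E. Dichterman. Learning with restricted focus of attention. *J. Comput. System Sci.* 56, 1998.
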